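# A Quasi-Polynomial Saddle Point Result for Randomly Perturbed Programs with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A local solution of a nonconcave program need not be a saddle point of the ordinary Lagrangian. In 1971 Arrow, Gould and Howe [2] showed that it is a local saddle point of each modified Lagrangian in a broad class, provided that second order sufficiency and strict complementarity hold and a parameter $\alpha$ is large enough. Three questions remain. Does the program have such a solution? How large must $\alpha$ be? Can the solution be found?

In 1979 Spingarn and Rockafellar [12] answered the first question. For sufficiently smooth programs, the conditions hold for almost every choice of a linear term in the objective and of the right hand sides. Their proof rests on Sard's theorem, whose quantitative forms [14] have constants exponential in the dimension. In the worst case the third question has a negative answer. Locating a local solution of a quadratic program over a polytope is NP-hard [1], and even finding a Kuhn–Tucker point over a box is CLS-complete [6].

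Positive results of two kinds are known. Lu et al. [7] use a random linear term to find approximate second order points under linear constraints. Their running time is a power of the reciprocal accuracy, and such points need not be near a local solution. Smoothed analysis, in which the data receive a small random perturbation, gives polynomial bounds for linear programming [11] and quasi-polynomial bounds for local max-cut [5]. It has recently been applied to iteration bounds in continuous optimization [4].

This paper answers the second and third questions for the perturbation of Spingarn and Rockafellar. Take a program with $n$ variables, $m$ inequality constraints, bounded and Lipschitz Hessians, a bounded feasible set and a known strictly feasible point. Perturb the linear term and the right hand sides by small Gaussian noise. With high probability, in time $N^{O(\log^2 2m)}$, we find a point from which Newton's method converges quadratically to an exact nondegenerate local solution. This solution is a saddle point with $\alpha=N^{O(\log^2 2m)}$. Here $N$ is polynomial in the dimensions, the bounds on the data, and the reciprocals of the noise level, feasibility margin and failure probability.

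No function need be convex or concave, and no constraint qualification is assumed at any point. We know of no published bound of this kind, even for quadratic programs over a polytope. The bound is polynomial for fixed $m$ but only quasi-polynomial in general. It counts operations on real numbers, and equality constraints are not treated.

Two familiar ideas enter the proof. The given instance is placed on a random path of instances, as in homotopy methods [3]. Lemma 1 is a perturbed form of the standard comparison between points of a central path (see [13]). The main step is Lemma 4, which halves the number of nearly degenerate constraints each time the scale is refined.

## II. The Perturbed Program

For data $\theta=(c,b)\in R^n\times R^m$, consider

$$(P_\theta)\qquad \max_{x\in R^n}\ f(x)+c\cdot x\quad\text{subject to}\quad g_i(x)\le b_i,\quad i=1,\dots,m.$$

Write $J(x)$ for the Jacobian of $g$, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. Inequalities, minima, quotients and products $u\circ v$ of vectors are taken componentwise. Let $0<\gamma,\sigma\le1$, and assume:

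(A) Each $\phi\in\{f,g_1,\dots,g_m\}$ has $|\phi(0)|\le1$ and $|\nabla\phi(0)|\le 1$. Its Hessian has norm at most 1 and is 1-Lipschitz.

(B) $g(0)\le-\gamma\mathbf 1$, and $g(x)\le\gamma\mathbf 1$ implies $|x|\le1$.

(C) The components of $\theta$ are independent centered Gaussians with known standard deviations in $[\sigma,1]$.

Other bounds reduce to these by rescaling. Some starting point has to be supplied, since feasibility alone is NP-hard.

Let $(x^*,\mu^*)$ be a Kuhn–Tucker pair with active set $I$, and let $L=f+c\cdot x-\mu^*\cdot(g-b)$. Call the pair **$Q$-regular** if

(a) $|\mu^*|_1\le Q$, $\ \mu_i^*\ge1/Q$ for $i\in I$, and $b_i-g_i(x^*)\ge1/Q$ for $i\notin I$;

(b) $|J_I(x^*)^T\nu|\ge|\nu|/Q$ for all $\nu$;

(c) $y^T\nabla^2L(x^*)y-Q|J_I(x^*)y|^2\le-|y|^2/Q$ for all $y$.

These are strict complementarity, linear independence and second order sufficiency with explicit constants. In particular $x^*$ is a strict local solution.

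An *operation* is an arithmetic operation, comparison or square root on real numbers, a uniform or Gaussian draw, or an evaluation of $f$, $g$ and their first two derivatives.

The following result will be used. It is proved in the appendix. Here and below, $\Delta$ denotes the difference between two members of a set.

**Covering Lemma:** Let $V$ be a Euclidean space of dimension $p\le D$, let $E\subset R^D$ be a subspace of dimension at most $k$, and let $M:V\to R^D$ be linear. Let $0<\delta\le1/50$ and $\Lambda\ge1$. Suppose any two members $(w,Z)$ of a set $\mathcal W\subset V\times R^D$ satisfy

$$|\Delta w|\le1,\qquad \operatorname{dist}(\Delta Z-M\Delta w,E)\le|\Delta w|/50+\delta,\qquad|\Delta Z|\le\Lambda|\Delta w|+\delta .$$

Then a standard Gaussian vector lies within $\delta$ of $\{Z:(w,Z)\in\mathcal W\}$ with probability at most $(50\Lambda)^k(10\delta)^{D-p}$.

Our main result is as follows.

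**Theorem 1:** There are an absolute constant $C$ and a randomized algorithm with the following properties. Assume (A)–(C), let $N\ge C+n+2m+1/\sigma+1/\gamma$ be an integer, and put

$$Q=N^{C\log^2(2m)}.$$

Given $\theta$, the algorithm stops within $Q$ operations. It either declares failure or returns a set $I$ and a starting point for Newton's method on

$$\nabla f(x)+c=J_I(x)^T\mu_I,\qquad g_I(x)=b_I.\tag{1}$$

In the latter case the $k$-th Newton iterate is within $2^{-2^k}$ of a fixed $Q$-regular pair of $(P_\theta)$, for every $k$. The probability, over $\theta$ and the algorithm's draws, that it fails while $|b|_\infty\le\gamma/2$ is at most $1/N$.

Note: If $f$ is quadratic and $g$ is affine, one Newton step gives the local solution exactly.

The proof occupies the next three sections.

## III. Reduction to Finer Scales

Put

$$j_0=40(\lfloor\log_2m\rfloor+1),\qquad \ell=20j_0+350,\qquad K=N^{20\ell+21},\qquad\varepsilon=K^{-\kappa},$$

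$$\chi=\varepsilon^{2j_0+35},\qquad T=N^{15}\varepsilon^{-2},$$

$$\rho_j=N^5\varepsilon^j,\qquad r_j=N^{-10(j+1)}\rho_j,\qquad\tau_j=N^3r_j\rho_j\qquad(0\le j\le\ell).$$

Thus $\rho_\ell=N^5\chi^{10}$ and $\rho_j^2/K\le r_j^2/N$.

In the estimates below, $X\lesssim Y$ means $X\le K^{C'}Y$ for an absolute constant $C'$ independent of $\kappa$ and $j$. The symbol $O(Y)$ denotes a quantity of norm $\lesssim Y$. The absolute integer $\kappa$ is chosen so large that one factor $\varepsilon$ outweighs all the finitely many such losses. The constant $C$ is chosen last.

The algorithm is recursive. A *call* at level $j$ receives a center $z$, a mean $\bar\theta=(\bar c,\bar b)$, an instance $\theta$, and a triple $(J^-,a^-,e^-)$ with $a^-,e^->0$. Write $\rho,r,\tau$ for the parameters of level $j$, and $\rho',r',\tau'$ for those of level $j+1$. The call regards $\theta$ as

$$\theta=\bar\theta+\big(rZ_1+(J^-)^T(a^-\circ Z_2),\ e^-\circ Z_3\big),\tag{2}$$

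where $Z=(Z_1,Z_2,Z_3)$ is standard Gaussian in $R^{n+2m}$. Let $\Sigma$ be the covariance of (2), and put $\|y\|_\Sigma^2=y^T\Sigma^{-1}y$. The input is *proper* if

$$g(z)\le\bar b-Ne^-.$$

A call may *report* an answer, *escape* with a point, or *fail*. Put $J=J(z)$ and $F(x)=f(x)+\bar c\cdot x$.

**Step 1.** Compute $u>0$ such that

$$d=\nabla F(z)-J^Tu,\qquad v=\bar b-g(z)+\rho^2\mathbf 1-Jd\tag{3}$$

satisfy $\rho^2/2\le u_iv_i\le2\rho^2$ for all $i$. Put $\Gamma=\nabla F(z)\cdot d$. If $\Gamma\ge K\rho^2$, escape with $z+(2\tau/\Gamma)d$.

**Step 2** (if $j<\ell$). Put

$$a=\min(\varepsilon^4u,\ a^-/8),\qquad e=r'^2\mathbf 1+\min(\varepsilon^4v,\ e^-/8).$$

Let $\Sigma'$ be the covariance of (2) formed with $r'$ and $(J,a,e)$. Consider the following independent objects:

- a centered Gaussian $Y$ with covariance $\Sigma-\Sigma'-\operatorname{diag}(r^2I_n/4,0)$;
- independent centered Gaussians $X_t$ with covariance $\Sigma'$;
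- a stationary Gaussian sequence $w_{t+1}=(1-\varphi)w_t+\vartheta G_t$ in $R^n$ with covariance $r^2I_n/4$, where the $G_t$ are independent standard Gaussians and $\vartheta=N^2r'$.

Here $\varphi\in(0,1)$ is determined by stationarity, and $\varphi\le4\vartheta^2/r^2$. Define the *array*

$$\bar\theta_t=(\bar c_t,\bar b_t)=\bar\theta+Y+(w_t,\ 4Nr'^2t\,\mathbf 1),\qquad\theta_t=\bar\theta_t+X_t .$$

Draw $t^*$ uniformly from $\{1,\dots,T\}$, and draw the array conditionally on $\theta_{t^*}=\theta$.

**Step 3** (if $j<\ell$). Put $F_t(x)=f(x)+\bar c_t\cdot x$ and $y_1=z$. For $t=1,\dots,t^*$:

(i) Fail if $\|\bar\theta_t-\bar\theta\|_\Sigma>N-1$ or $|w_t|>Nr$.

(ii) Escape with $y_t$ if $|y_t-z|\ge\rho$ or $F_t(y_t)-F_t(z)\ge\tau$.

(iii) Make a call at level $j+1$ with center $z_t=y_t+\varepsilon^3(z+d-y_t)$, mean $\bar\theta_t$, instance $\theta_t$ and triple $(J,a,e)$.

(iv) If $t=t^*$, pass on this child's report, or fail if there is none. Otherwise let $y_{t+1}$ maximize $F_{t+1}$ among $z$, $y_t$, and the point $x_t$ with which the child escaped, if it did.

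**Step 4** (if $j=\ell$). Fail if $\|\theta-\bar\theta\|_\Sigma>N$. Otherwise take $Z$ in (2) with $|Z|\le N$, and put

$$\mu^\circ=u+a^-\circ Z_2,\qquad s^\circ=b-g(z),\qquad I=\{i:\mu_i^\circ\ge\chi\}.$$

Fail unless

$$s_i^\circ\ge\chi\ \text{ for } i\notin I,\qquad|J_I^T\nu|\ge\chi|\nu|\ \text{ for all }\nu.\tag{4}$$

Let $H=\nabla^2f(z)-\sum_I\mu_i^\circ\nabla^2g_i(z)$. Suppose some unit vector $y$ has $J_Iy=0$ and $y^THy\ge-\varepsilon$. Choose its sign so that $y\cdot(\nabla f(z)+c)\ge0$, and escape with $z+\frac32\rho y+y'$, where $y'$ is the least norm solution of

$$J_Iy'=g_I(z)-g_I(z+\tfrac32\rho y).$$

If there is no such $y$, report $(I,z,\mu_I^\circ)$.

**Initialization.** At level 0 take $z=0$, $J^-=J(0)$, $a^-=\varepsilon^4\mathbf 1$ and $e^-=(r_0^2+\varepsilon^4)\mathbf 1$. Then $\Sigma\preceq\sigma^2I$. We may therefore draw $\bar\theta$, given $\theta$, so that $\theta-\bar\theta$ is a centered Gaussian with covariance $\Sigma$, independent of $\bar\theta$. Fail unless $|\bar b|_\infty\le0.6\gamma$ and $|\bar c|\le N^2$. If this test is passed, the input is proper by (B).

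We first compare the vectors $u,v$ of different calls. In Lemma 1 the calls concerned and their ancestors are assumed to have proper inputs. Lemma 2 shows that this is always so.

**Lemma 1:** A call that does not escape in Step 1 has the following properties.

(a) $|d|\lesssim\rho$, $\ |u|_1\le2K$, $\ \rho^2\mathbf 1\lesssim v$, and $\bar b-g(z)\lesssim v$. The covariance prescribed for $Y$ is positive semidefinite.

(b) If $\|(\hat c,\hat b)-\bar\theta\|_\Sigma\le R\lesssim1$, then

$$\hat c=\bar c+p+J^T(u\circ\omega),\qquad\hat b=\bar b+p'+v\circ\omega',$$

where $|p|\le2Rr$, $\ |p'|_\infty\le Rr^2$, and $|\omega|,|\omega'|\lesssim\varepsilon^2$.

(c) With $(\hat c,\hat b)$ as in (b), suppose that $\mu,s\ge0$ and

$$|x-z|\lesssim\rho,\qquad|\mu|\lesssim1,\qquad\mu\cdot s\lesssim\rho^2,$$

$$|\nabla f(x)+\hat c-J(x)^T\mu|\lesssim\rho,\qquad|\hat b-g(x)-s|\lesssim\rho^2.$$

Then $\mu\lesssim u$ and $s\lesssim v$.

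(d) The vectors $u^+,v^+$ of any descendant that does not escape in Step 1 satisfy $u^+\lesssim u$ and $v^+\lesssim v$. Also $v\lesssim\mathbf 1$, $\ \varepsilon^4u\lesssim a$, and $\varepsilon^4v\lesssim e$.

**Proof:** From (3),

$$\Gamma+u\cdot v=|d|^2+u\cdot(\bar b-g(z))+\rho^2|u|_1.\tag{5}$$

The left side is at most $2K\rho^2$, which gives the bounds in (a). By Step 3(ii), the centers of all descendants then lie within $2\rho$ of $z$.

For the covariance, note that $e\le e^-/4$ and that, for every $y$,

$$|a\circ Jy|\le|a^-\circ J^-y|/8+O(\varepsilon^3\rho|y|).$$

Since $r'\le\varepsilon r$, this gives $\Sigma'+\operatorname{diag}(r^2I_n/4,0)\preceq\Sigma$.

We prove the rest by induction on the level. Statement (d), applied to the parent and this call, together with $\rho^2/2\le u_iv_i\le 2\rho^2$, gives

$$a^-\lesssim\varepsilon^2u,\qquad e^-_i\le r^2+O(\varepsilon^2v_i).$$

At level 0 these hold because $u_i$, $v_i$ and their reciprocals are $\lesssim1$. Now (b) follows from (2), with $\omega=a^-\circ Z_2/u$ and $p=rZ_1+(J^--J)^T(a^-\circ Z_2)$.

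For (c), put $\hat u=u\circ(\mathbf 1+\omega)\ge u/2$ and $\hat v=v\circ(\mathbf 1+\omega')\ge v/2$. Subtracting (3) from the hypotheses gives

$$J^T(\mu-\hat u)=O(\rho),\qquad s-\hat v=-J(x-z-d)+O(\rho^2).$$

Hence $(\mu-\hat u)\cdot(s-\hat v)=O(\rho^2)$. Expanding, $\mu\cdot\hat v+\hat u\cdot s\lesssim\rho^2$, which proves (c). Only $|\omega|,|\omega'|\le1/2$ was used, so the constants do not accumulate from level to level.

For (d), the covariances decrease with the level, so a descendant's mean is within $\Sigma$-distance $\ell N$ of $\bar\theta$. Apply (c) to its triple $(z^++d^+,u^+,v^+)$. Finally, unwind the definitions of $a$ and $e$, comparing directly with each ancestor and using $8^{\ell+1}\le K$. □

**Lemma 2:** Every call has a proper input. If a call escapes with $x$, then $|x-z|\le2\rho$, $\ g(x)\le\bar b+2Ne^-$, and either

$$F(x)-F(z)\ge\tau/2,\qquad\text{or}\qquad|x-z|\ge\rho\ \text{ and }\ F(x)-F(z)\ge-6Nr\rho.\tag{6}$$

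**Proof:** We argue by induction in the order of execution.

*Escape in Step 1.* By (5), $|d|^2\le2\Gamma$, so $|x-z|^2\le8\rho^2/K$. Since $Jd\le\bar b-g(z)+\rho^2\mathbf 1$,

$$g(x)\le\bar b+6\rho^2\mathbf 1/K\le\bar b+e^-,\qquad F(x)-F(z)\ge2\tau-4\rho^2/K\ge\tau.$$

*An estimate for the other cases.* Suppose $\hat c$ is as in Lemma 1(b) with $R=N$. Suppose also that $|y-z|\le2\rho$, that $g(y)\le\bar b+2Ne^-$, and that $f(y)-f(z)+\hat c\cdot(y-z)\ge-\rho^2$. Then

$$|(\hat c-\bar c)\cdot(y-z)|\le5Nr\rho.\tag{7}$$

Indeed, each number $u_i(1+\omega_i)J_i(y-z)$ is bounded above by $O(\rho^2)$, by the bound on $g(y)$. Their sum is bounded below by $-O(\rho^2)$, by (3) and the bound on the objective. So each is $O(\rho^2)$, and the left side of (7) is at most $4Nr\rho+O(\varepsilon^2\rho^2)$.

*Step 3.* Every candidate for $y_t$ lies within $2\rho$ of $z$ and satisfies

$$g(y_t)\le\bar b_t-4Nr'^2\mathbf 1+2Ne.\tag{8}$$

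For $z$ this follows from properness and test (i). For the others it follows from the induction hypothesis and the increase of $\bar b_t$ with $t$. An escape in (ii) therefore has the required properties, by (7), (8) and $F_t(y_t)\ge F_t(z)$.

Next, (3) and Lemma 1(b) give $g(z+d)\le\bar b_t-v/2+O(\rho^2)$. Combining this with (8),

$$g(z_t)\le\bar b_t+(1-\varepsilon^3)(2Ne-4Nr'^2\mathbf 1)-\varepsilon^3v/2+O(\varepsilon^3\rho^2)\le\bar b_t-Ne,$$

because $e\le r'^2\mathbf 1+\varepsilon^4v$ and $\varepsilon^3\rho^2\lesssim\varepsilon r'^2$. So the child's input is proper.

*Escape in Step 4.* By Lemma 1,

$$u/2\le\mu^\circ\le3u/2,\qquad0\le s^\circ\lesssim v,\qquad\nabla f(z)+c-J^T\mu^\circ=O(\rho).\tag{9}$$

By (4), $\mu_i^\circ\lesssim\rho^2/\chi$ for $i\notin I$ and $|y'|\lesssim\rho^2/\chi$. Hence $g_I(x)-g_I(z)=O(\rho^3/\chi)$, while $g_i(x)<b_i$ for $i\notin I$. Expanding $f+c\cdot x-\mu_I^\circ\cdot g_I$ to second order at $z$ gives

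$$f(x)-f(z)+c\cdot(x-z)\ge-2\varepsilon\rho^2.$$

The second alternative in (6) now follows from (7). □

## IV. Confinement of the Principal Calls

The call at level 0 is *principal*, and so is the child made at time $t^*$ by a principal call. These are the calls that receive the true instance.

Let $\mathcal I_j$ consist of the inputs of the principal calls at levels $0,\dots,j$, with $\theta$ omitted. It determines $u,v,a,e$ at these levels. Distance between measures means the largest difference on an event.

**Lemma 3:** (a) The law of $(\mathcal I_j,\theta)$, restricted to the event that a principal call is made at level $j$, is within $jN^{-3}$ of a subprobability law under which $\theta$, given $\mathcal I_j$, has the distribution (2).

(b) For $j<\ell$, consider the event that the principal call at level $j$ fails test (i), or that its principal child escapes. Its probability is at most $(j+3)N^{-3}$.

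**Proof:** Part (a) holds at level 0. Suppose $\theta$ has the distribution (2), and compare the call with the experiment in which the array is drawn unconditionally and $t^*$ is independent of it.

In that experiment $\theta_t$ has covariance $\Sigma$. Its mean is within $\Sigma$-distance

$$4Nr'^2T\sqrt m/r^2=4\sqrt m\,N^{-4}\le N^{-3}$$

of $\bar\theta$. The call and the experiment thus differ in law by at most $N^{-3}$. In the experiment, $X_{t^*}$ is independent of $\mathcal I_{j+1}$ and of the event that the principal child is called. This proves (a) by induction.

For (b), run the experiment through $t=T$ without stopping at $t^*$. Let $S$ be the first time it stops in (i) or (ii), or $T+1$ if it never does. Since $\log T$ is at most a constant times $\log^2N$, Gaussian tail bounds show that test (i) is violated with probability at most $N^{-3}$. They also give $E\max_{t\le T+1}|w_t|\le Nr$.

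Suppose the child at time $t<S$ escapes, and put

$$W_t=F_{t+1}(x_t)-F_{t+1}(y_t).$$

Lemma 1 and (3) give $|F_t(z+d)-F_t(z)|\lesssim\rho^2$, whence $F_t(z_t)-F_t(y_t)=O(\varepsilon^3\rho^2)$. Also $|\varphi w_t\cdot(x_t-y_t)|\le r'\rho'$. Therefore

$$W_t\ge F_t(x_t)-F_t(z_t)-2r'\rho'+\vartheta G_t\cdot(x_t-y_t).$$

Here $G_t$ is independent of everything that has happened up to time $t$.

Apply (6) to the child. In the first case, the right side has conditional mean at least $\vartheta\rho'/4$. In the second, it has mean at least $-7Nr'\rho'$ and standard deviation at least $\vartheta\rho'/2$. In either case $W_t\ge\vartheta\rho'/4$ with conditional probability at least $1/4$. Let $\iota_t$ be the indicator that the child escapes and this inequality holds.

Put $\Psi_t=F_t(y_t)-F_t(z)$. Then $\Psi_1=0$, and for $t<S$ we have $\Psi_t<\tau$ and

$$\Psi_{t+1}-\Psi_t\ge\xi_t:=(w_{t+1}-w_t)\cdot(y_t-z)+\iota_t\vartheta\rho'/4.$$

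Bounding the last term of the sum separately,

$$E\sum_{t<S}\xi_t\le\tau+2Nr\rho+\vartheta\rho'\le2\tau.$$

The first term of $\xi_t$ has conditional mean at least $-\varphi Nr\rho$. The expected number of escaping children, divided by $T$, is thus at most

$$\frac{16}{\vartheta\rho'}\Big(\frac{2\tau}T+\varphi Nr\rho\Big)\le32N^{-4}+64N^{-7}\le N^{-3}.$$

Since $t^*$ is uniform and independent, this bounds the probability that the principal child escapes in the experiment. Adding the errors proves (b). □

## V. Elimination of Degeneracy

Suppose the principal call at level $\ell$ is made and gets as far as defining $\mu^\circ$ and $s^\circ$. Let $x^\circ$ be its center. Superscripts will indicate the level of a principal call. Put $h=\varepsilon^{30}$, and for $j\le j_0$ define

$$A_j=\{i:s_i^\circ\le he_i^j\},\qquad I_j(\mu)=\{i:\mu_i>ha_i^j\}.$$

Call $\mu\in R^m$ *$j$-admissible* if

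$$|\mu|_1\le4K,\qquad\mu\ge-ha^j,\qquad I_j(\mu)\subset A_j,\qquad|\nabla f(x^\circ)+c-J(x^\circ)^T\mu|\le hr_{j+1}.$$

The members of $A_j\setminus I_j(\mu)$ are its *ties*: constraints whose slack and multiplier are both nearly zero. Let $k_j$ be the largest number of ties of a $j$-admissible vector.

The vector $\mu^\circ$ is $j$-admissible by (9). In particular $I_j(\mu^\circ)\subset A_j$, because $\mu_i^\circ s_i^\circ\lesssim\rho_\ell^2$ whereas $\varepsilon^{68}\rho_j^2\lesssim h^2a_i^je_i^j$.

**Lemma 4:** Let $40\le j\le j_0$ and let $k\ge0$ be an integer. The probability that $\mu^\circ$ is defined, $k_{j-40}\le k$ and $k_j>k/2$ is at most $(j+2)N^{-3}$.

**Proof:** Write $z,J,u,v,a,e,\rho$ for the quantities of level $j$, and use a tilde for those of level $j-40$. By Lemma 3(a), at a cost of $(j+1)N^{-3}$ we may suppose that

$$\theta=\theta(Z):=(\bar c',\bar b')+\big(r'Z_1+J^T(a\circ Z_2),\ e\circ Z_3\big),$$

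with $Z$ standard Gaussian given $\mathcal I_{j+1}$. Assume $|Z|\le N$ and $k_{j-40}\le k$. We show that $k_j>k/2$ then forces $Z$ into a small set determined by $\mathcal I_{j+1}$.

*1. Rounding.* For $I\subset A\subset\{1,\dots,m\}$, let $\mathcal W(I,A)$ be the set of quadruples $(x,\mu,s,Z')$ such that $(x,\mu)$ is an exact Kuhn–Tucker pair of $(P_{\theta(Z')})$ with slack $s$, and

$$|x-z|\le2\rho,\qquad|\mu|_1\le4K,\qquad|Z'|\le2N,\qquad\mu_i=0\ (i\notin I),\qquad s_i=0\ (i\in A).$$

By Lemma 1(c), its members have $\mu\lesssim u$ and $s\lesssim v$.

Let $\mu$ be $j$-admissible, with *pattern* $(I,A)=(I_j(\mu),A_j)$. Form $\hat\mu$ by setting $\mu$ to zero outside $I$, and $\hat s$ by setting $s^\circ$ to zero on $A$. Put

$$Z_2'=Z_2+(\hat\mu-\mu)/a,\qquad Z_3'=Z_3+(\hat s-s^\circ)/e,$$

and choose $Z_1'$ to make the gradient equation exact. Then $|Z'-Z|\lesssim h$ and $(x^\circ,\hat\mu,\hat s,Z')\in\mathcal W(I,A)$. In particular $|\mu_i|\lesssim u_i$.

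*2. There are few patterns.* Let $B=\{i:v_i\le\varepsilon^{40}\tilde v_i\}$. By Lemma 1(d) and (9),

$$s_i^\circ\lesssim v_i\lesssim\varepsilon^{36}\tilde e_i\quad(i\in B),\qquad u_i\lesssim\varepsilon^{40}\tilde u_i\lesssim\varepsilon^{36}\tilde a_i\quad(i\notin B).\tag{10}$$

Since $a\le\tilde a$ and $e\le\tilde e$, every $j$-admissible $\mu$ is $(j-40)$-admissible, with

$$I_{j-40}(\mu)\subset B\subset A_{j-40}.$$

If its pattern is $(I,A)$, every index in $B\setminus I$ or in $A\setminus B$ is a tie at level $j-40$. Hence $(I,A)$ differs from $(B,B)$ in at most $k$ indices. At most $(2m+1)^k$ patterns are possible.

*3. The multiplier has few free directions.* Put

$$U=JJ^T/\rho^2+\operatorname{diag}(u)^{-2},\qquad|\nu|_*^2=\nu^TU\nu .$$

Let $E$ be spanned by the eigenvectors of $U$ with eigenvalues below $\varepsilon^{-10}$. We claim that $\dim E\le k$.

For $\nu\in E$, (10) gives

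$$|J(x^\circ)^T\nu|\lesssim\varepsilon^{35}\tilde\rho\,|\nu|,\qquad|\nu_i|\lesssim\varepsilon^{31}\tilde a_i|\nu|\quad(i\notin B).\tag{11}$$

In particular $|\nu|\le2|\nu_B|$. So the polyhedron $\{\nu\in E:\mu_B^\circ+\nu_B\ge0\}$ contains no line, and $\sum_B\nu_i$ attains its minimum over it at a vertex $\nu$.

At this vertex at least $\dim E$ components of $\mu_B^\circ+\nu_B$ vanish, and the sum of all its components is at most $3K$. Thus $|\nu|\lesssim1$. By (11), $\mu^\circ+\nu$ is $(j-40)$-admissible with at least $\dim E$ ties. This proves the claim.

Let $P$ and $P^\perp$ project onto $E$ and $E^\perp$. Then $|P^\perp\nu|\le\varepsilon^5|\nu|_*$. The maps

$$R_1=\rho^{-2}J^TU^{-1}P^\perp,\qquad R_2=\operatorname{diag}(u)^{-2}U^{-1}P^\perp$$

satisfy

$$P^\perp y=JR_1y+R_2y,\qquad\rho^2|R_1y|^2+|u\circ R_2y|^2\le\varepsilon^{10}|y|^2.\tag{12}$$

*4. Each pattern with many ties is improbable.* Both $B$ and $E$ are determined by $\mathcal I_{j+1}$. Fix a value of $\mathcal I_{j+1}$ with $\dim E\le k$, and a pattern with $k'=|A\setminus I|$ ties. In this part $(x,\mu,s,Z)$ denotes a general member of $\mathcal W(I,A)$. Put

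$$q=g(x)-g(z)-J(x-z),\qquad\hat x=x+R_1q,\qquad\nu=\mu-a\circ Z_2.$$

Then $|\Delta q|\lesssim\rho|\Delta x|$. By (12) and Lemma 1,

$$|\Delta\hat x-\Delta x|\lesssim\varepsilon^5|\Delta x|,\qquad|R_2\Delta q/e|\lesssim\varepsilon|\Delta x|/\rho,\qquad|P\Delta q/e|\lesssim\varepsilon^{-4}|\Delta x|/\rho.\tag{13}$$

The Kuhn–Tucker equations read

$$\begin{aligned}r'Z_1&=J^T\nu+(J(x)-J)^T\mu-\nabla f(x)+\text{const},\\ e\circ Z_3&=J\hat x+s+R_2q+Pq+\text{const}.\end{aligned}\tag{14}$$

The vector $w=(\hat x,\mu,s,Z_2)$ lies in a linear space of dimension $D-k'$, where $D=n+2m$. Give this space the Euclidean norm

$$\|w\|^2=|\hat x|^2/\rho^2+|J\hat x/v|^2+|s/v|^2+|Z_2|^2+|\nu|_*^2.$$

By (14) and the bounds $\mu\lesssim u$ and $s\lesssim v$, we have $\|\Delta w\|\lesssim1$. Divide the norm by a fixed power of $K$ so that $\|\Delta w\|\le1$.

Let $\Pi$ project onto the orthogonal complement of the kernel of $w\mapsto P\nu$. Its rank $k''$ is at most $k$. Split $\mathcal W(I,A)$ into at most $(5/h)^{k''}$ parts, on each of which $\|\Pi\Delta w\|\le h$. On one part $|P\Delta\nu|\lesssim h$, and so

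$$|\Delta\mu|\le|P\Delta\nu|+|P^\perp\Delta\nu|+|a\circ\Delta Z_2|\lesssim h+\varepsilon^4\|\Delta w\|.$$

Fix a multiplier $\bar\mu$ from this part, and put

$$\bar H=\sum_i\bar\mu_i\nabla^2g_i(z)-\nabla^2f(z),\qquad Mw=\Big(\frac{J^T\nu+\bar H\hat x}{r'},\ Z_2,\ \frac{J\hat x+s}{e}\Big).$$

The Hessians are Lipschitz and $\rho\lesssim\varepsilon^{40}$, so

$$\Delta\big[(J(x)-J)^T\mu-\nabla f(x)\big]=\bar H\Delta x+O(\varepsilon^4|\Delta x|+\rho|\Delta\mu|).$$

Since $\rho/r'\lesssim\varepsilon^{-1}$, equations (13) and (14) give

$$\Delta Z=M\Delta w+(0,0,P\Delta q/e)+O(\varepsilon\|\Delta w\|+h/\varepsilon).$$

The middle term lies in a fixed subspace of dimension at most $k$, and $\|M\|\lesssim\varepsilon^{-4}$.

The Covering Lemma therefore applies to the pairs $(w-\Pi w,Z)$, with

$$p=D-k'-k'',\qquad\Lambda=\varepsilon^{-5},\qquad\delta=\varepsilon^{25}.$$

By part 1, the conditional probability that this pattern occurs is at most

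$$(5/h)^{k''}(50\varepsilon^{-5})^k(10\varepsilon^{25})^{k'+k''}\le\varepsilon^{24k'-11k}.$$

Summing over the patterns of part 2 with $2k'\ge k+1$ gives at most $\varepsilon^{12}$. This and the probability that $|Z|>N$ together are less than $N^{-3}$. □

**Proof of Theorem 1:** There are three things to check.

*Correctness.* Suppose the principal call at level $\ell$ reports. By (4) and (9), the point $(z,\mu_I^\circ)$ satisfies (1) with residual $O(\chi^{10})$.

We have $H\prec-\varepsilon I$ on the null space of $J_I$. Resolving vectors along this null space and its complement, and using (4), shows that the Jacobian of (1) has an inverse of norm $\lesssim1/(\varepsilon\chi^2)$. The same decomposition, as in the appendix of [2], gives

$$H-\chi^{-3}J_I^TJ_I\preceq-\varepsilon I/2.$$

Near this point the Jacobian of (1) has Lipschitz constant $\lesssim1$. The Newton–Kantorovich theorem [9] requires that the product of this constant, the residual and the square of the inverse norm be at most $1/2$. Here the product is $O(\chi^4)$.

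Hence Newton's method converges at the stated rate to a solution within $\chi^6$. The margins $\chi$ and the last matrix inequality persist there, with a factor of two lost. The solution is thus $\chi^{-3}$-regular.

*Probability of failure.* The probability that $|b|_\infty\le\gamma/2$ but the initial test fails is at most $N^{-3}$.

The call at level 0 cannot escape. Its escape point would satisfy $g(x)\le\gamma\mathbf 1$, and so $|x|\le1$. This contradicts (6), since $\rho_0=N^5$ and $\tau_0=N^3$.

Now apply Lemma 3(b) at each level, Lemma 3(a) to the first test of Step 4, and Lemma 4 at $j=40,80,\dots,j_0$, starting from $k_0\le m$. Outside an event of probability at most $10\ell^2N^{-3}\le1/N$, the vector $\mu^\circ$ is defined and $k_{j_0}=0$.

By Lemma 1, both $ha_i^{j_0}$ and $he_i^{j_0}$ exceed $\chi$. Since $\mu^\circ$ has no ties, $\mu_i^\circ>\chi$ on $A_{j_0}$ and $s_i^\circ>\chi$ elsewhere. With (9) this gives $I=A_{j_0}$ and the first half of (4).

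Suppose a unit vector $\nu$ supported on $I$ had $|J(x^\circ)^T\nu|<\chi$. Choose its sign so that $\sum\nu_i\le0$, and move from $\mu^\circ$ along $\nu$ until a component first vanishes. The step is at most $6K$, so the result is $j_0$-admissible and has a tie. This is impossible, and (4) holds.

The last call therefore does not fail. Its escape has already been counted in Lemma 3(b), so it reports.

*Number of operations.* The equations $u_iv_i=\rho^2$ characterize the minimizer of the coercive self-concordant function

$$\rho^{-2}\Big[\tfrac12|\nabla F(z)-J^Tu|^2+(\bar b-g(z)+\rho^2\mathbf 1)\cdot u\Big]-\sum_i\log u_i.$$

Its value at $u=\mathbf 1$ exceeds the minimum by $O(\rho^{-2})$. The damped Newton method [8] thus completes Step 1 in a number of operations polynomial in $K/\rho$.

The remaining work of a call is linear algebra of size polynomial in $T$. There are at most $(T+1)^\ell$ calls, and both $T$ and $1/\varepsilon$ are at most $N^{C'\ell}$ for an absolute $C'$. Since $\ell$ is at most a constant times $\log(2m)$, both the total work and $\chi^{-3}$ are at most $Q$. □

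## VI. A Saddle Point with an Explicit Parameter

As in [2], let $\lambda(\xi,\eta,\alpha)$ be a multiplier function, twice differentiable in $\xi$ at $\xi=0$ when $\eta>0$. Subscripts denote derivatives in $\xi$. Assume that

- $\lambda_1(0,\eta,\alpha)=\eta$;
- $\lambda$ is nondecreasing in $\xi$ on $\xi\le0$;
- $\lambda(\xi,0,\alpha)$ is constant on $\xi\le0$.

Define

$$P(x,\mu,\alpha)=f(x)+c\cdot x-\sum_{i=1}^m\big[\lambda(g_i(x)-b_i,\mu_i,\alpha)-\lambda(0,\mu_i,\alpha)\big].$$

The examples M1–M4 of [2] have $\lambda_{11}(0,\eta,\alpha)$ equal to $\eta\alpha$, $\eta\alpha$, $2\eta\alpha$ and $2\alpha$, respectively. The last is

$$\lambda(\xi,\eta,\alpha)=\min_{\xi'\ge\xi}(\eta\xi'+\alpha\xi'^2),$$

which gives the augmented Lagrangian of Rockafellar [10].

**Theorem 2:** Under the assumptions of Theorem 1, suppose the algorithm does not fail, and let $(x^*,\mu^*)$ be the pair it locates. If $\lambda_{11}(0,\mu_i^*,\alpha)\ge Q$ for all $i\in I$, then

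$$P(x,\mu^*,\alpha)+\frac{|x-x^*|^2}{4Q}\le P(x^*,\mu^*,\alpha)\le P(x^*,\mu,\alpha)$$

for all $\mu\ge0$ and all $x$ in a neighborhood of $x^*$. For M1–M3 it suffices that $\alpha\ge Q^2$. For M4 it suffices that $\alpha\ge Q$, and the neighborhood contains the ball of radius $Q^{-4}$ about $x^*$.

**Proof:** The inactive constraints contribute nothing to $P(\cdot,\mu^*,\alpha)$ near $x^*$. Its gradient at $x^*$ is $\nabla L(x^*)=0$, and by (c) its Hessian there is

$$\nabla^2L(x^*)-\sum_I\lambda_{11}(0,\mu_i^*,\alpha)\nabla g_i(x^*)\nabla g_i(x^*)^T\preceq-I/Q.$$

This gives the left inequality. At $x=x^*$ each bracket in $P$ is nonpositive, and it vanishes when $\mu=\mu^*$. This gives the right inequality. The bounds on $\alpha$ follow from $\mu_i^*\ge1/Q$.

For M4 with $\alpha=Q$, condition (a) shows that

$$P(\cdot,\mu^*,\alpha)=L-Q|g_I-b_I|^2$$

on the stated ball. Its Hessian varies there by less than $1/(2Q)$, so the left inequality holds throughout the ball. Increasing $\alpha$ can only decrease $P(x,\mu^*,\alpha)$, and it leaves the value at $x^*$ unchanged. □

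## APPENDIX

**Proof of the Covering Lemma:** Compose $M$ with the projection onto $E^\perp$. This does not affect the hypotheses.

Write $V=V_0\oplus V_1$, where $V_0$ is spanned by the right singular vectors of $M$ with singular values below $1/25$, and $V_1=V_0^\perp$. Let $p_0=\dim V_0$ and $Y=MV_1$. Then $\dim Y=p-p_0$, and $Y$ is orthogonal to both $E$ and $MV_0$.

Split $\mathcal W$ into parts on which the $V_0$-components satisfy $|\Delta w_0|\le50\delta$. By the usual volume bound, the number of parts needed is at most

$$\big(1+2/(25\delta)\big)^{p_0}\le(10\delta)^{-p_0}.$$

Fix one part, and let $\Omega$ be the closed $\delta$-neighborhood of its vectors $Z$. Take two points of $\Omega$ with the same $Y$-component, and members of the part within $\delta$ of them (passing to the closure of the part if necessary). Projection onto $Y$ gives

$$|\Delta w_1|/25\le2\delta+|\Delta w|/50+\delta\le|\Delta w_1|/50+4\delta.$$

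Hence $|\Delta w_1|\le200\delta$ and $|\Delta w|\le250\delta$.

It follows that the components of the two points in $(Y\oplus E)^\perp$ differ by at most

$$2\delta+|\Delta w_0|/25+|\Delta w|/50+\delta\le10\delta.$$

Their components in $E$ differ by at most $500\Lambda\delta$.

A ball of radius $t$ in dimension $d$ has standard Gaussian measure at most $t^d$. Conditioning on the $Y$-component, we find that $\Omega$ has Gaussian measure at most

$$(50\Lambda)^k(10\delta)^{D-p+p_0}.$$

Summing over the parts completes the proof. □
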